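\documentclass[manuscript,nonacm]{acmart}
\newcommand{\xs}{\mathit{xs}}
\newcommand{\rs}{\mathit{rs}}
\newcommand{\fit}{\mathit{fit}}
\newcommand{\fitChain}{\mathit{fitChain}}
\newcommand{\search}{\mathit{search}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Polynomial-size decision trees in subexponential time: Approximating
optimal decision trees with arbitrary splitting rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal decision tree problem over an arbitrary list of $M$
splitting rules. Enumerating the trees with $K$ leaves takes time
$M^{\Theta(K)}$. The classical algorithm of Ehrenfeucht and Haussler takes
time $M^{O(\log K)}$, but may return a tree of comparable size.

We show that a small tree can be found in subexponential time. For every
$\delta>0$ we give a deterministic algorithm whose running time is
$\exp(O(K^{\delta}\log^{2}M))$ times a polynomial in the input length. If a
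tree with $K$ leaves fits the data, the algorithm returns a tree with error
rate at most $\varepsilon$ and at most $(K/\varepsilon)^{c}$ leaves, where $c$
depends only on $\delta$. This size is independent of the number of rules and
of the number of examples. The algorithm accepts any bounded additive loss and
tolerates inverse-polynomial noise. It applies to axis-parallel, hyperplane and
hypersurface splits, and it learns trees over $D$ binary features from
$\mathrm{poly}(K/\varepsilon)\log D$ examples under every distribution.

We also show that the trade-off is necessary. Under the randomized exponential
time hypothesis, $c$ must be $\Omega(1/\delta)$, even if the returned tree
need only be right on $51\%$ of the data. Thus size polynomial in $K$ is
attainable in subexponential time, but not in quasi-polynomial time.
\end{abstract}

\maketitle

\section{Introduction}

A decision tree classifies an example by asking a sequence of yes/no questions
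about it. The questions, called \emph{splitting rules}, sit at the branch
nodes, and the leaf at which the example arrives holds its predicted label.
Following He and Little~\cite{HL}, we leave the nature of the rules open. They
may test a feature, a hyperplane, a polynomial inequality, or anything else.

The input is a list $\rs$ of $M\geq2$ rules and a list $\xs$ of $N$ examples.
Write $|t|$ for the \emph{size} of a tree $t$, its number of leaves, and
$E(t,\xs)$ for its total loss, for instance the number of misclassified
examples. The \emph{optimal decision tree} (ODT) problem asks for a tree over
$\rs$ that attains
\begin{equation}
\OPT_{K}(\xs)=\min_{|t|\leq K}E(t,\xs).
\end{equation}

The general exact algorithms have $K$ in the exponent. The dynamic program
of~\cite{HL}, for example, takes time $O(K!\times M^{K}\times N)$. When
$\OPT_K=0$, Ehrenfeucht and Haussler~\cite{EH} find a consistent tree in time
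$M^{O(\log K)}\mathrm{poly}(N)$, but their bound on its size is also
$M^{O(\log K)}$. For hyperplanes, $M$ already exceeds $N$, so this bound is
weaker than that of a tree which memorizes the data. The first open problem
of~\cite{EH} asks for smaller trees. Koch, Strassle and Tan~\cite{KSTq}
reported in 2023 that there had been no progress on it.

A tree is interpretable, and generalizes, because it is small. We therefore
ask how much time is needed to find an accurate tree of size \emph{polynomial
in $K$ alone}. Our main result is that the exponent $K$ can be lowered to an
arbitrarily small power of $K$.

\begin{theorem}[Approximate optimal decision tree problem]\label{thm:main}
For every $\delta\in(0,1]$ there are a constant $c=2^{O(1/\delta)}$ and a
deterministic algorithm which, given $\xs$, $\rs$, $K\geq2$ and
$\varepsilon\in(0,1)$, returns a tree $t$ over $\rs$ with
\begin{equation}
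|t|\leq(K/\varepsilon)^{c}
\qquad\text{and}\qquad
E(t,\xs)\leq\varepsilon N+(K/\varepsilon)^{c}\,\OPT_{K}(\xs).
\end{equation}
Its running time is $\exp(O(K^{\delta}\log^{2}M))$ times a polynomial in the
input length.
\end{theorem}

Constants in running times may depend on $\delta$. Nothing is assumed about
the rules, the distribution of the data, or the depth of the optimal tree.

One might hope to keep $c$ fixed as $\delta$ tends to zero. Our second result
excludes this under the randomized exponential time hypothesis (ETH), which we
use in the form that no bounded-error algorithm decides 3-SAT on $n$ variables
in time $2^{o(n)}$.

\begin{theorem}[Necessity of the trade-off]\label{thm:lower}
Assume randomized ETH. For every $a\geq1$ there is $\gamma>0$ such that the
following holds for all sufficiently small $\delta>0$. No randomized algorithm
running in time $\exp(O(K^{\delta}\log^{a}M))\,\mathrm{poly}(N)$ can, given
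two-class data with $\OPT_{K}=0$, return with probability $2/3$ a tree of size
at most $K^{\gamma/\delta}$ that misclassifies at most $0.49N$ examples.
\end{theorem}

In particular, no quasi-polynomial-time algorithm achieves size polynomial in
$K$, even at $51\%$ accuracy.

The algorithm differs from enumeration in how it uses a guess. Enumeration pays
a factor $M$ to identify one rule of the optimal tree. We keep a weight on
every candidate rule and assign to each candidate a subproblem with a much
smaller size budget. If all subproblems can be solved, their solutions combine
into a small tree. If the subproblem of a \emph{correct} candidate cannot be
solved, its examples reveal a set of small weight that contains many other
correct candidates. One guess then makes progress on all of them.

The paper is organized as follows. Section 2 reviews related studies, and
Section 3 decomposes a tree into a small skeleton and a collection of chains.
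Section 4 proves Theorem~\ref{thm:main} in two parts:
\begin{enumerate}
\item Subsections~\ref{sec:spec} and~\ref{sec:simple} specify a hierarchy of
programs and reduce each level to a simplified problem about chains.
\item Subsections~\ref{sec:scopes}--\ref{sec:search} solve the simplified
problem, and Subsection~\ref{sec:time} bounds the complexity.
\end{enumerate}
Section 5 gives applications to machine learning. Section 6 proves
Theorem~\ref{thm:lower}, and Section 7 concludes.

\section{Related studies}

\subsection*{Algorithms}

He and Little~\cite{HL} give an exact algorithm for arbitrary rules, which
He~\cite{He} develops for hypersurface splits. For axis-parallel splits in a
fixed dimension, dynamic programming over boxes takes polynomial time, with
the dimension in the exponent~\cite{Kob}. Blanc, Lange, Qiao and
Tan~\cite{BLQT} find accurate trees of optimal size in almost polynomial time,
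but they need the uniform distribution on the Boolean cube and membership
queries.

A size bound independent of $M$ implies \emph{attribute-efficient} learning,
that is, learning from $\mathrm{poly}(K,\log M)$ examples. Blum~\cite{Blum}
raised the question of doing this in polynomial time for decision lists, which
are trees with a single path. Klivans and Servedio~\cite{KS} learn lists of
length $K$ from $2^{\tilde{O}(K^{1/3})}\log M$ examples in time
$M^{\tilde{O}(K^{1/3})}$, and Servedio, Tan and Thaler~\cite{STT} give further
trade-offs. Their hypotheses are polynomial threshold functions.
Theorem~\ref{thm:main} needs polynomially many examples, replaces $K^{1/3}$ by
$K^{\delta}\log M$ in the exponent, handles all trees, and returns a tree.

\subsection*{Hardness}

Exact optimization has been known to be NP-hard since Hyafil and
Rivest~\cite{HR}, and Hancock et al.~\cite{HJLT} proved hardness of
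approximation within subpolynomial factors. Alekhnovich et al.~\cite{ABFKP}
excluded polynomial-time learners that output trees, assuming that SAT has no
randomized subexponential algorithm. Koch, Strassle and Tan obtained a
superpolynomial time bound under randomized ETH~\cite{KSTs}, and excluded
polynomial-time weak learners under a parameterized assumption~\cite{KSTc}.
These time bounds for learners lie below the running time of~\cite{EH}.
Theorem~\ref{thm:lower} concerns algorithms that have far more time but must
return a small tree.

\subsection*{Sources of the techniques}

Our recursion on small subtrees is in the spirit of the rank argument
of~\cite{EH}. Doubling weights to locate a small hidden set goes back to
Winnow~\cite{Lit} and to reweighting algorithms for set cover~\cite{BG}.
Giving each candidate its own region of the data resembles the specialists
of~\cite{FSSW}, and constraining a hidden set by naming a few of its members
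resembles the method of Kleitman and Winston~\cite{KW}. We also use the greedy
set cover analysis of~\cite{Chv}. The lower bound uses the PCP theorem, hash
trees as in Kilian's argument system~\cite{Kil}, and amplification by sampling
as in~\cite{Zuc}.

\section{Background}

\subsection{Trees and objective functions}

A tree is either a leaf with a label, or a branch node with a rule and two
subtrees. We write $t(x)$ for the label that $t$ assigns to $x$, and
\[
E(t,\xs)=\sum_{x\in\xs}\mathit{loss}(x,t(x)),
\qquad \mathit{loss}(x,l)\in[0,1].
\]
The values of the rules on the examples are given as a table. We assume that
losses, and an optimal single label for any sublist of the data, can be
computed in polynomial time. This covers classification with any number of
classes and least-squares regression with targets in $[0,1]$. The operator
$\mathit{min}_{E}$ selects a tree of least loss from a list.

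He and Little count branch nodes, which are one fewer than the leaves, and
impose an ancestral constraint on their \emph{proper} trees. We impose no such
constraint. Our benchmark therefore includes their trees, and our output need
not be proper in their sense.

\subsection{Chains and skeletons}

A \emph{literal} is a rule or the negation of a rule.

\begin{definition}[Chains and skeletons]
A \emph{chain} consists of literals $a_{1},\ldots,a_{p}$, where $p\geq0$, and
trees $t_{1},\ldots,t_{p},t_{\infty}$, called its \emph{branches}. It sends
$x$ to $t_{i}$ for the first $a_{i}$ that is true on $x$, and to the
\emph{default} branch $t_{\infty}$ if there is none. A \emph{skeleton} is a
tree whose leaves are unlabeled.
\end{definition}

A chain is itself a tree, and its size is the sum of the sizes of its
branches.

\begin{lemma}[Decomposition]\label{lem:skeleton}
For every tree $t$ and integer $m\geq1$ there is a skeleton $G$ with at most
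$\max(1,|t|/m)$ leaves and the following property. For each leaf of $G$, the
tree $t$ agrees, on all examples reaching that leaf, with a chain of size at
most $|t|$ whose branches have size at most $m$.
\end{lemma}

\begin{proof}
Use induction on $|t|$. If $|t|\leq m$, let $G$ be a leaf and take the chain
whose only branch is $t$. Otherwise $t$ has a root rule $r$ and subtrees
$t_{1},t_{2}$. If one of them, say $t_{1}$, has size at most $m$, take the
skeleton of $t_{2}$. Prepend to each of its chains the literal leading to
$t_{1}$, with branch $t_{1}$. If both subtrees are larger than $m$, join their
skeletons under $r$ and keep their chains. This gives at most
$|t_{1}|/m+|t_{2}|/m$ leaves.
\end{proof}

\section{A generic algorithm for the approximate optimal decision tree
problem}

\subsection{Specifying a hierarchy of programs}\label{sec:spec}

Fix
\[
T=\lceil2/\delta\rceil,\qquad q=\lceil K^{1/T}\rceil\geq2,\qquad
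k=2q^{T},\qquad B=\max\{1024,\;8qk,\;\lceil1/\varepsilon\rceil\}.
\]
Put $\varepsilon_{j}=B^{j-T-1}$ for $0\leq j\leq T$. Put $C_{0}=1$ and, for
$1\leq j\leq T$,
\begin{equation}\label{eq:params}
\mu_{j}=\frac{\varepsilon_{j-1}}{kC_{j-1}},\qquad
\theta_{j}=\frac{\mu_{j}}{8q},\qquad
C_{j}=\frac{C_{j-1}}{\varepsilon_{j-1}\theta_{j}}.
\end{equation}
We construct programs $\fit_{0},\ldots,\fit_{T}$ such that, for every sublist
$\xs$ of the data,
\begin{equation}\label{eq:spec}
|\fit_{j}(\xs)|\leq2C_{j},\qquad
E(\fit_{j}(\xs),\xs)\leq\varepsilon_{j}|\xs|+C_{j}\,\OPT_{2q^{j}}(\xs).
\end{equation}
The final algorithm is $\fit_{T}$.

The program $\fit_{0}$ tries every rule and returns an optimal tree with at
most two leaves, which satisfies~\eqref{eq:spec}. From now on we fix $j\geq1$
and assume that $\fit_{j-1}$ satisfies~\eqref{eq:spec}.

\subsection{A simplified problem: chains with small branches}
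\label{sec:simple}

\begin{definition}[Target]
A \emph{target} for $\xs$ is a chain of size at most $2q^{j}$ whose branches
have size at most $q^{j-1}$ and whose loss on $\xs$ is at most $|\xs|/C_{j}$.
\end{definition}

\begin{theorem}[Simplified problem]\label{thm:chain}
There is a program $\fitChain_{j}$ that always returns a tree of size at most
$BC_{j-1}/\theta_{j}$. If $\xs$ has a target, the loss of $\fitChain_{j}(\xs)$
is at most $\varepsilon_{j}|\xs|$.
\end{theorem}

We first derive $\fit_{j}$ from this theorem. A skeleton $G$ partitions $\xs$
into one part per leaf. Let $\mathit{fill}(G,\xs)$ replace each leaf by the
result of $\fitChain_{j}$ on its part, and define
\begin{equation}
\fit_{j}(\xs)=\mathit{min}_{E}\,
[\,\mathit{fill}(G,\xs)\mid G\text{ a skeleton with at most }2q
\text{ leaves}\,].
\end{equation}

\begin{lemma}
The program $\fit_{j}$ satisfies~\eqref{eq:spec}.
\end{lemma}

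\begin{proof}
The size is at most $2qBC_{j-1}/\theta_{j}\leq2C_{j}$, because
$qB\leq B^{2}\leq1/\varepsilon_{j-1}$.

For the loss, apply Lemma~\ref{lem:skeleton} with $m=q^{j-1}$ to a tree
attaining $\OPT_{2q^{j}}(\xs)$. The resulting skeleton has at most $2q$
leaves. Consider a part with $n$ examples on which the optimal tree has loss
$e$. If $e\leq n/C_{j}$, the part has a target, and our loss on it is at most
$\varepsilon_{j}n$. Otherwise our loss is at most $n<C_{j}e$. Summing over the
parts gives~\eqref{eq:spec}.
\end{proof}

It remains to prove Theorem~\ref{thm:chain}. On an empty list we return any
leaf, so let $n=|\xs|\geq1$. We abbreviate
\[
\varepsilon'=\varepsilon_{j-1},\qquad C'=C_{j-1},\qquad
\mu=\mu_{j},\qquad\theta=\theta_{j}.
\]

\subsection{Tests, weights and scopes}\label{sec:scopes}

A \emph{test} is a pair $(i,a)$ of an index $1\leq i\leq k$ and a literal $a$.
It represents the possibility that $a$ is the $i$-th literal of the target,
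and it is true on $x$ when $a$ is. We add one test $\infty$ that is always
true. Order the tests by index, break ties in a fixed way, and put $\infty$
last. Let $\mathcal{U}$ be the set of tests and $F=|\mathcal{U}|=2kM+1$.

A \emph{state} $(y,W)$ consists of a positive probability vector $y$ on
$\mathcal{U}$ and a set $W\subseteq\mathcal{U}$ containing $\infty$. The tests
in $W$ are those still under consideration. We write $y(A)=\sum_{v\in A}y(v)$.

\begin{definition}[Scopes]
In the state $(y,W)$, the \emph{scope} of a test $u\in W$ is
\[
X_{u}=\bigl[\,x\in\xs\;\bigm|\;u\text{ is true on }x,\;\;
y(\{v\in W:v<u,\ v\text{ is true on }x\})<\theta\,\bigr].
\]
Its \emph{tree} is $t_{u}=\fit_{j-1}(X_{u})$ and its \emph{cost} is
$w(u)=|X_{u}|+\theta n$. The test \emph{fails} if
$E(t_{u},X_{u})>2\varepsilon'w(u)$.
\end{definition}

Thus each example belongs to the scopes of its earliest true tests, up to the
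point at which their weight reaches $\theta$.

\subsection{Assembling a tree when no test fails}

\begin{lemma}[Assembly]\label{lem:assemble}
If no test in $W$ fails, one can compute from the trees $t_u$, in polynomial
time, a tree $\mathit{assemble}(y,W)$ of size at most $BC'/\theta$ and loss at
most $\varepsilon_{j}n$.
\end{lemma}

\begin{proof}
We first show that the scopes have a cheap fractional cover. Put $z(\infty)=1$
and $z(u)=\min(1,y(u)/\theta)$ for the other $u\in W$. Fix an example $x$. The
tests whose scopes contain $x$ form a nonempty initial segment of the tests in
$W$ that are true on $x$. All but the last of them have total weight less than
$\theta$. The last is either $\infty$ or brings the total to at least
$\theta$. Hence
\begin{equation}\label{eq:cover}
1\leq\sum_{u:\,x\in X_{u}}z(u)\leq2,
\qquad\text{and so}\qquad
\sum_{u\in W}z(u)w(u)\leq2n+\theta n\Bigl(\frac{1}{\theta}+1\Bigr)\leq4n.
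\end{equation}

We now select a set $U\subseteq W$ greedily. Let $Q$ be the examples not yet
covered by a selected scope. By~\eqref{eq:cover},
$\sum_{u}z(u)|X_{u}\cap Q|\geq|Q|$, so some $u$ satisfies
\[
w(u)\leq4n\,\frac{|X_{u}\cap Q|}{|Q|}.
\]
Select such a test, and repeat until $|Q|\leq\varepsilon'n$. A step that covers
a fraction $f$ of $Q$ lowers $\ln|Q|$ by at least $f$. The fractions of all
steps but the last therefore sum to at most $\ln(1/\varepsilon')$. With
$\lambda=1+\ln(1/\varepsilon')$ we obtain
\[
\sum_{u\in U}w(u)\leq4\lambda n,\qquad|U|\leq4\lambda/\theta.
\]

Form the chain that applies the tests of $U$ in order, with branches $t_{u}$.
If $\infty\notin U$, use any leaf as the default. Suppose $x\in X_{u}$ for some
$u\in U$. The chain sends $x$ to $t_{v}$ for a test $v\leq u$ that is true on
$x$, and then $x\in X_{v}$ as well. The loss of the chain is therefore at most
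\[
\varepsilon'n+\sum_{v\in U}E(t_{v},X_{v})
\leq\varepsilon'n+8\lambda\varepsilon'n\leq9\lambda\varepsilon'n.
\]
Its size is at most $2C'|U|+1\leq9\lambda C'/\theta$.

Finally, $B\geq k\geq2^{T+1}$ gives $\lambda\leq1+\log_{2}B\cdot\ln B$. Hence
$9\lambda\leq B$, since $B\geq1024$. Both claims follow, as
$\varepsilon_{j}=B\varepsilon'$.
\end{proof}

\subsection{What a failing test reveals}

Suppose that $u\in W$ fails, so that $X_{u}$ is nonempty. Collect the earlier
tests that are frequent in its scope:
\[
A_{u}=\{v\in W:\ v<u,\ v\text{ is true on at least }\mu|X_{u}|
\text{ examples of }X_{u}\}.
\]
Summing the inequality that defines $X_{u}$ over its examples gives
$\mu|X_{u}|\,y(A_{u})\leq\theta|X_{u}|$. Therefore
\begin{equation}\label{eq:light}
y(A_{u})\leq\theta/\mu=1/(8q).
\end{equation}

For the analysis, fix a target $t^{*}$ with literals $a_{1},\ldots,a_{p}$. Its
tests are $H=\{(1,a_{1}),\ldots,(p,a_{p}),\infty\}$. For $v\in H$ let $s(v)$
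be the size of the corresponding branch, and extend $s$ additively to sets.
Then $s(v)\leq q^{j-1}$ and $|H|\leq s(H)\leq2q^{j}\leq k$.

The next lemma is the key step. When a test of the target fails, the set
$A_{u}$ contains a large part of the target despite its small weight.

\begin{lemma}[Failure]\label{lem:failure}
If $H\subseteq W$ and $u\in H$ fails, then $s(H\cap A_{u})>q^{j-1}$.
\end{lemma}

\begin{proof}
Suppose not. Form a chain $t'$ from the tests in $H\cap A_{u}$ and their
branches in $t^{*}$, using the branch of $u$ as the default. Its size is at
most $2q^{j-1}$.

Let $x\in X_{u}$. Since $u$ is true on $x$, the first test $v\in H$ that is
true on $x$ satisfies $v\leq u$. If $v=u$ or $v\in A_{u}$, then
$t'(x)=t^{*}(x)$. Each remaining choice of $v$ lies in $W\setminus A_{u}$ and
precedes $u$, so it is true on fewer than $\mu|X_{u}|$ examples of $X_{u}$.
Hence
\[
\OPT_{2q^{j-1}}(X_{u})\leq E(t',X_{u})\leq n/C_{j}+k\mu|X_{u}|.
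\]
By~\eqref{eq:spec} for $\fit_{j-1}$ and by~\eqref{eq:params},
\[
E(t_{u},X_{u})\leq\varepsilon'|X_{u}|+C'\bigl(n/C_{j}+k\mu|X_{u}|\bigr)
=2\varepsilon'|X_{u}|+\varepsilon'\theta n\leq2\varepsilon'w(u).
\]
This contradicts the failure of $u$.
\end{proof}

Let $\mathit{boost}(y,A)$ double the weights in $A$ and then divide all
weights by $1+y(A)$. We measure progress by the potential
\[
\Phi(y)=\sum_{v\in H}s(v)\ln\frac{1}{y(v)}\geq0.
\]

\begin{corollary}\label{cor:progress}
If $H\subseteq W$ and $u\in H$ fails, then
$\Phi(\mathit{boost}(y,A_{u}))\leq\Phi(y)-0.4\,q^{j-1}$.
\end{corollary}

\begin{proof}
The decrease is $s(H\cap A_{u})\ln2-s(H)\ln(1+y(A_{u}))$. By
Lemma~\ref{lem:failure} and~\eqref{eq:light}, this is at least
$q^{j-1}(\ln2-1/4)$.
\end{proof}

\subsection{The search recursion}\label{sec:search}

A failing test either belongs to the target, in which case boosting makes
progress, or does not, in which case it can be discarded. The program tries
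both. Let $\bot$ denote an unsuccessful search, and let $a\oplus b$ be $a$ if
$a\neq\bot$ and $b$ otherwise. With $g$ counting the boosts still allowed,
define
\begin{equation}\label{eq:search}
\search(y,g,W)=
\begin{cases}
\bot, & \text{if }g<0\text{ or }\infty\notin W,\\
\mathit{assemble}(y,W), & \text{else if no test fails},\\
\search(\mathit{boost}(y,A_{u}),g-1,\mathcal{U})
\oplus\search(y,g,W\setminus\{u\}), & \text{otherwise},
\end{cases}
\end{equation}
where $u$ is the first failing test in the state $(y,W)$.

\begin{lemma}\label{lem:search}
If $H\subseteq W$ and $\Phi(y)<0.4\,(g+1)\,q^{j-1}$, then
$\search(y,g,W)\neq\bot$.
\end{lemma}

\begin{proof}
The hypotheses imply $g\geq0$ and $\infty\in W$, so the first case
of~\eqref{eq:search} does not apply. Use lexicographic induction on $(g,|W|)$.
If no test fails, a tree is returned. If the first failing test lies in $H$,
the first recursive call satisfies the hypotheses by
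Corollary~\ref{cor:progress}. Otherwise the second call does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $y_{0}$ be uniform on $\mathcal{U}$, let $g_{0}=\lceil5q\ln F\rceil$, and
put
\[
\fitChain_{j}(\xs)=\search(y_{0},g_{0},\mathcal{U})\oplus(\text{any leaf}).
\]
Every tree returned by $\search$ satisfies the bounds of
Lemma~\ref{lem:assemble}, whether or not the choices leading to it were
correct. If a target exists, then
$\Phi(y_{0})\leq2q^{j}\ln F<0.4\,(g_{0}+1)\,q^{j-1}$, so the search returns a
tree by Lemma~\ref{lem:search}.
\end{proof}

\subsection{Complexity of the algorithm}\label{sec:time}

\paragraph{Size and loss}
By~\eqref{eq:params},
$C_{j}=8qk\,C_{j-1}^{2}/\varepsilon_{j-1}^{2}\leq B^{2T+3}C_{j-1}^{2}$, so
$C_{T}\leq B^{(2T+3)2^{T}}$. Since $q\leq2K^{1/T}$, we have $k\leq2^{T+1}K$
and $B\leq(K/\varepsilon)^{O(T)}$. Hence $2C_{T}\leq(K/\varepsilon)^{c}$ for
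some $c=2^{O(1/\delta)}$. Also $\varepsilon_{T}\leq\varepsilon$ and
$2q^{T}\geq K$. Thus~\eqref{eq:spec} for $j=T$ gives both inequalities of
Theorem~\ref{thm:main}.

\paragraph{Running time}
Between two boosts the set $W$ shrinks at most $F$ times, and each of its
values starts at most one call with a smaller $g$. So $\fitChain_{j}$ visits
$F^{O(g_{0})}$ states, each of which calls $\fit_{j-1}$ at most $F$ times.
There are at most $(4M)^{2q}$ skeletons with at most $2q$ leaves. One call of
$\fit_{j}$ therefore makes $F^{O(q\log F)}$ calls of $\fit_{j-1}$, and the
total over $T$ levels is
\[
\exp\bigl(O(Tq\log^{2}F)\bigr)
=\exp\bigl(O(K^{\delta/2}\log^{2}(KM))\bigr)
\leq\exp\bigl(O(K^{\delta}\log^{2}M)\bigr).
\]
Each weight is a ratio of integers with $O(g_{0}+\log F)$ bits, and the
parameters in~\eqref{eq:params} have $O(\log B)$ bits for fixed $\delta$. The
remaining work per call is polynomial in $F$ and the input length. This
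completes the proof of Theorem~\ref{thm:main}.

\section{Applications to machine learning}

\subsection{Axis-parallel, hyperplane and hypersurface splitting rules}

Because the size of the output does not depend on the sample, its training
error transfers to unseen data. Call a family of rules \emph{listable} if the
distinct splits it induces on a sample can be listed, each with a rule
realizing it, in time polynomial in their number and the length of the sample.

\begin{corollary}[Learning]\label{cor:learning}
Fix $\delta>0$ and a listable family of rules of VC dimension at most $d$,
where $d\geq1$. Consider any distribution of examples with two labels, and let
$\eta$ be the least error probability of a tree of size at most $K$. There is
an algorithm that draws $d\cdot\mathrm{poly}(K/\varepsilon)$ examples and,
with probability at least $4/5$, returns a tree of size at most
$C=\mathrm{poly}(K/\varepsilon)$ and error probability at most
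$2\varepsilon+10C\eta$. Its running time is
\[
\exp\bigl(O(K^{\delta}d^{2}\log^{2}(2/\varepsilon))\bigr)
\]
times a polynomial in the length of the sample.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $\delta/2$, and let $C$ be its size bound. By
Sauer's lemma, $N\geq d$ examples have $M\leq(eN/d)^{d}$ distinct splits.
Trees of size at most $C$ realize at most $(8M)^{C}$ labelings of them, so
these trees have VC dimension $O(dC\log C)$.

For a class of VC dimension $v$, a sample of size $O(v/\varepsilon^{2})$
estimates all error probabilities within $\varepsilon$ with probability
$9/10$~\cite{SB}. Take $N=\Theta(dC\log C/\varepsilon^{2})$. By Markov's
inequality, $\OPT_{K}\leq10\eta N$ with probability at least $9/10$. This
gives the error bound. The time bound follows from
$\log M=O(d\log(K/\varepsilon))$ and $\log^{2}K=O(K^{\delta/2})$.
\end{proof}

For $D\geq2$ binary features, and for axis-parallel splits in
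$\mathbb{R}^{D}$, we have $d=O(\log D)$. Decision trees are therefore
learnable attribute-efficiently, by trees, from
$\mathrm{poly}(K/\varepsilon)\log D$ examples. For constant $\varepsilon$ the
time is $\exp(O(K^{\delta}\log^{2}D))$.

For hyperplanes $d=D+1$, and for hypersurfaces of degree $m$ we have
$d=\binom{D+m}{m}$. These families are listable: insert the points one at a
time and test each extension of a sign pattern by linear programming. For
constant $\varepsilon$ the time is $\exp(O(K^{\delta}d^{2}))$, whereas
enumeration is exponential in $Kd$.

\subsection{Trees that fit the data exactly}

If the size may depend polynomially on the number of rules, the error can be
removed altogether. This reduces the size $M^{O(\log K)}$ of~\cite{EH} to a
polynomial, at a subexponential cost in time.

\begin{corollary}
If a tree of size $K$ classifies all examples correctly, then such a tree of
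size $O((KM)^{\lceil2/\delta\rceil+1})$ can be found within the time bound of
Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Run $\fit_{T}$ with $\varepsilon=1/(N+1)$. It makes fewer than one error. A
skeleton has at most $2q$ leaves and an assembled chain has at most $F$
branches, so the size is at most $2(2qF)^{T}=O((KM)^{T+1})$.
\end{proof}

\section{Necessity of the trade-off between time and size}

We prove Theorem~\ref{thm:lower} in two steps. We first encode satisfiability
in a set system, and then turn the set system into data on which every small
tree is uninformative.

We use the PCP theorem~\cite{AS,ALMSS} in the following form. There are
constants $c_{0}$ and $\omega>0$ and a polynomial-time map from 3-CNF formulas
on $n$ variables to 3-CNF formulas $\psi$ with $m$ clauses and at most $m$
variables, where $n\leq m\leq n^{c_{0}}$. Satisfiable formulas remain
satisfiable. If the original formula is unsatisfiable, every assignment
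violates at least $\omega m$ clauses of $\psi$. Throughout, $m$ is
sufficiently large.

\subsection{A set system for satisfiability}

The next lemma is a gap statement for a problem of red--blue set cover type;
see~\cite{CMV} for that problem.

\begin{lemma}\label{lem:sets}
Fix an integer $d\geq2$, let $\kappa=m^{d}$, and let $R\leq m^{O(1)}$. In
randomized time $\exp(m^{1/d}\,\mathrm{polylog}\,m)$ one can construct from
$\psi$ a set $V$ and families $\mathcal{A}_{1},\ldots,\mathcal{A}_{R}$ of
nonempty subsets of $V$ with the following properties. Say that
$S\subseteq V$ \emph{answers} $r$ if $S$ contains a member of
$\mathcal{A}_{r}$.
\begin{enumerate}
\item If $\psi$ is satisfiable, some set of size at most $\kappa$ answers
every $r$.
\item Otherwise, with probability $1-o(1)$, every $S\subseteq V$ answers at
most $\kappa|S|$ indices $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=\lceil m^{1/d}\rceil$, $\ell=\lceil\log_{2}^{2}m\rceil$ and
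$\xi=\omega/(8d)$. A \emph{word} consists of $\Delta$ blocks of $\ell$ bits.
Choose independently and uniformly $m$ hash functions $f_{1},\ldots,f_{m}$
from words to blocks, and $R$ samples
$\Sigma_{1},\ldots,\Sigma_{R}\in[m]^{\ell}$.

\emph{Properties of the random choices.} With probability $1-o(1)$ the
following hold.
\begin{itemize}
\item[(a)] Every nonempty set of at most $R$ words contains a word that
collides with another word of the set under at most $\xi m$ of the hash
functions.
\item[(b)] For every $P\subseteq[m]$, all but at most $m$ samples
\emph{estimate} $P$, meaning that the fraction of their entries in $P$ is
within $\xi$ of $|P|/m$.
\end{itemize}
For (a), reveal the $mi$ hash values of a set of $i\leq R$ words one at a
time. If the set violates (a), at least $\xi mi/2$ of these values repeat an
earlier value of the same function. Each does so with conditional probability
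at most $R2^{-\ell}\leq2^{-\ell/2}$. Since $\Delta=O(\sqrt{m})$, the failure
probability is at most
$\sum_{i\geq1}2^{\Delta\ell i}\,2^{mi}\,2^{-\ell\xi mi/4}=o(1)$.

For (b), Hoeffding's inequality shows that one sample fails to estimate $P$
with probability at most $2e^{-2\xi^{2}\ell}\leq1/(4R)$. So $m$ samples fail
with probability at most $4^{-m}$, and there are $2^{m}$ sets $P$.

\emph{Construction.} Place the variables at distinct leaves of a complete
$\Delta$-ary tree of height $d$. A \emph{cell} is a pair $(\nu,\sigma)$, where
$\nu$ is a node of height $i\geq1$ and $\sigma\in[m]^{i-1}$. There are at most
$dm^{d-1}\leq\kappa$ cells. Let $V$ consist of all pairs of a cell and a word.
A word at height one assigns to each child variable the first bit of the
corresponding block.

The index $r$ \emph{inspects} the clauses numbered by entries of $\Sigma_{r}$.
It also inspects each cell $(\nu,\sigma)$ such that $\nu$ is an ancestor of a
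variable of an inspected clause and all entries of $\sigma$ occur in
$\Sigma_{r}$. These are at most $3d\ell^{d}$ cells. A member of
$\mathcal{A}_{r}$ assigns one word to each inspected cell, subject to two
conditions:
\begin{itemize}
\item The words at height one satisfy all inspected clauses.
\item If $\nu$ is a child of $\nu'$, and $(\nu,\sigma)$ and $(\nu',\sigma s)$
are inspected, then the block for $\nu$ in the word of the latter cell equals
$f_{s}$ applied to the word of the former.
\end{itemize}
All these objects can be listed in time $\exp(\Delta\,\mathrm{polylog}\,m)$.

\emph{Satisfiable case.} Write a satisfying assignment at height one, and fill
all higher cells by hashing. The resulting set has one element per cell and
answers every $r$.

\emph{Unsatisfiable case.} Assume (a) and (b). We may suppose $|S|\leq R$.
Order the words occurring in $S$ by repeatedly removing a word given by (a)
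and placing it last among those that remain. For each such word $w$, the set
\[
P_{w}=\{s\in[m]:f_{s}(w)=f_{s}(w')\text{ for some earlier word }w'\}
\]
then has size at most $\xi m$.

Each element of $S$ whose cell is $(\text{root},\sigma)$ \emph{decodes} to an
assignment, as follows. Start with its word at the root. Given the word at a
node of height $i+1\geq2$, give each child the earliest word whose image under
$f_{\sigma_{i}}$ is the block for that child, or the zero word if there is
none. Read the assignment at height one. The clauses it violates form a subset
of $[m]$ of size at least $\omega m$.

We have named at most $2|S|$ subsets of $[m]$: the sets $P_{w}$ and the sets
of violated clauses. By (b), all but $2m|S|\leq\kappa|S|$ samples estimate
every one of them. It suffices to show that $S$ does not answer $r$ when
$\Sigma_{r}$ is such a sample.

Suppose that $A\in\mathcal{A}_{r}$ and $A\subseteq S$. Choose a clause index
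and $\sigma_{1},\ldots,\sigma_{d-1}$ as independent uniform entries of
$\Sigma_{r}$. Consider a variable of the chosen clause and its ancestor $\nu$
of height $i<d$. The word $w$ that $A$ assigns to
$(\nu,\sigma_{1}\cdots\sigma_{i-1})$ is independent of $\sigma_{i}$, so
$\sigma_{i}\in P_{w}$ with probability at most $2\xi$.

With probability at least $1-6d\xi$, none of these events occurs. In that
case, decoding the element of $A$ at $(\text{root},\sigma)$ recovers the words
of $A$ along the paths to the variables of the clause. The decoded assignment
therefore satisfies the clause. But for every fixed $\sigma$, that assignment
violates the random clause with probability at least $\omega-\xi>6d\xi$. This
is a contradiction.
\end{proof}

\subsection{From the set system to labeled data}

The label of an example will be carried by a few true rules, its
\emph{signal}. Many other rules will be true for reasons unrelated to the
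label. A tree can find the signal only if it inspects most indices $r$ while
avoiding these other rules, and this requires a small set that answers most
indices.

Fix an integer $h\geq5$. Let $R$ be the least power of four that is at least
$\kappa^{h}$, take the set system of Lemma~\ref{lem:sets}, and put
\[
p=R^{-1/2},\qquad K=R^{3},\qquad Z=R^{h/4}.
\]
View the sequences $\tau\in V^{\leq h}$ as a rooted tree in which the children
of $\tau$ are the sequences $\tau v$. There is one splitting rule
$(\tau,r,A,b')$ for each $\tau\in V^{\leq h}$, $r\in[R]$,
$A\in\mathcal{A}_{r}$ and $b'\in\{0,1\}$.

\begin{definition}[Hard distribution]
Declare each nonempty sequence \emph{open} independently with probability $p$.
A sequence is \emph{live} if all its nonempty prefixes, including itself, are
open; the empty sequence is always live. Independently choose a uniform index
$\rho\in[R]$ and a uniform label $b\in\{0,1\}$. The rule $(\tau,r,A,b')$ is
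true on the resulting example if $\tau$ is live and at least one of the
following holds:
\begin{itemize}
\item \emph{signal}: $(r,b')=(\rho,b)$;
\item \emph{mask}: $|\tau|<h$ and $\tau v$ is open for some $v\in A$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:yes}
If $\psi$ is satisfiable, a tree of size at most $K$ predicts $b$ without
error.
\end{lemma}

\begin{proof}
Let $S$ have size at most $\kappa$ and contain some
$A_{r}\in\mathcal{A}_{r}$ for every $r$. List the rules $(\tau,r,A_{r},b')$
with $\tau\in S^{\leq h}$, longer sequences first. Predict the value $b'$ of
the first true rule. This chain has size at most
$2R(h+1)\kappa^{h}+1\leq K$.

Every live $\tau\in S^{\leq h}$ has a true rule in the list, namely its
signal. In particular some rule is true. If the first true rule satisfied the
mask condition, its sequence would have a live child in $S^{\leq h}$, whose
signal comes earlier. So the first true rule is a signal, and the prediction
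is $b$.
\end{proof}

\begin{lemma}\label{lem:no}
If every $S\subseteq V$ answers at most $\kappa|S|$ indices, then every tree
$t$ of size at most $Z$ has error probability at least $1/2-o(1)$.
\end{lemma}

\begin{proof}
Let $x$ be a random example, and let $x^{0}$ be obtained from the same open
sequences by omitting the signal condition. Then $x^{0}$ is independent of
$(\rho,b)$, so $t(x^{0})\neq b$ with probability $1/2$. We bound the
probability that $x$ and $x^{0}$ follow different paths. For this to happen,
the path of $x^{0}$ must contain a rule $(\tau,r,A,b')$ that is false on
$x^{0}$, with $\tau$ live and $r=\rho$.

A sequence of length $h$ is live with probability $p^{h}$. So with probability
at least $1-Zp^{h}$, no rule anywhere in $t$ has a live sequence of length
$h$.

For shorter sequences, fix a leaf of $t$. For $|\tau|<h$, let $S_{\tau}$ be
the union of the sets $A$ in those rules $(\tau,r,A,b')$ that the path to this
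leaf requires to be false. Call $\tau v$ \emph{checked} if $\tau$ is live and
$v\in S_{\tau}$. If $x^{0}$ reaches the leaf, no checked sequence is open.

Reveal the sequences in order of length. Whether a sequence is checked is
known before we reveal whether it is open. Hence the probability that $x^{0}$
reaches this leaf and at least $J$ sequences are checked is at most
$(1-p)^{J}$. Take $J=\lceil2p^{-1}\ln Z\rceil$ and sum over the leaves. With
probability at least $1-1/Z$, the leaf reached by $x^{0}$ satisfies
\[
\sum_{\tau\text{ live},\ |\tau|<h}|S_{\tau}|<J.
\]

If a rule $(\tau,r,A,b')$ with $|\tau|<h$ is false on this path, then
$S_{\tau}$ answers $r$. So fewer than $\kappa J$ indices $r$ occur in such
rules with $\tau$ live. The index $\rho$ is independent of the open sequences.
The two paths therefore differ with probability at most
\begin{equation}\label{eq:coupling}
Zp^{h}+\frac{1}{Z}+\frac{\kappa J}{R}
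=2R^{-h/4}+O\Bigl(\frac{\kappa\log R}{\sqrt{R}}\Bigr)=o(1).
\end{equation}
\end{proof}

\subsection{Complexity of the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d=\lceil4ac_{0}\rceil$ and $c_{1}=c_{0}d$, so that
$m^{1/d}\leq n^{1/(4a)}$ and $\kappa\leq n^{c_{1}}$. Let
$\gamma=1/(216c_{1})$ and $h=\lfloor1/(9c_{1}\delta)\rfloor$, which is at
least five for small $\delta$. For large $n$,
\[
\log^{a}M\leq n^{1/3},\qquad K^{\delta}=O(n^{1/3}),\qquad
K^{\gamma/\delta}\leq K^{h/12}=Z.
\]

Construct the set system. If some $\mathcal{A}_{r}$ is empty, the formula is
unsatisfiable and we reject. Otherwise draw $N=\lceil10^{5}Z\ln(8M)\rceil$
examples from the hard distribution and run the supposed algorithm for its
allotted time. Accept if it returns a tree of size at most $Z$ with at most
$0.49N$ errors. The total time is $\exp(O(n^{2/3}))$.

If the formula is satisfiable, then $\OPT_{K}=0$ by Lemma~\ref{lem:yes}, and
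we accept with probability at least $2/3$. Suppose it is unsatisfiable. With
probability $1-o(1)$, Lemma~\ref{lem:no} applies and every tree of size at
most $Z$ has error probability at least $0.495$. There are at most $(8M)^{Z}$
such trees. By Hoeffding's inequality, each makes at most $0.49N$ errors with
probability at most $(8M)^{-5Z}$. So we accept with probability $o(1)$. This
contradicts randomized ETH.
\end{proof}

The same construction shows that the factor multiplying $\OPT_{K}$ in
Theorem~\ref{thm:main} must also grow as $\delta$ decreases.

\begin{corollary}[Noisy data]
With the hypothesis, constants and running time of Theorem~\ref{thm:lower}, no
algorithm returns, with probability $2/3$ on every input, a tree of size
polynomial in $K$ and loss at most $0.4N+K^{\gamma/\delta}\OPT_{K}$, whatever
the degree of the polynomial.
\end{corollary}

\begin{proof}
Delete the rules with $|\tau|=h$. The term $Zp^{h}$ disappears
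from~\eqref{eq:coupling}, so Lemma~\ref{lem:no} holds for every $Z\geq R$ that
is polynomial in $K$. The chain of Lemma~\ref{lem:yes} now errs only if a
sequence in $S^{h}$ is live, which has probability at most
$\kappa^{h}p^{h}\leq R^{1-h/2}$. In the satisfiable case the expectation of
$K^{\gamma/\delta}\OPT_{K}/N$ is thus at most $R^{1-h/4}=o(1)$. By Markov's
inequality, the promised loss is below $0.49N$ with probability $1-o(1)$. The
preceding reduction applies, with $Z$ chosen above the size bound of the
algorithm.
\end{proof}

\section{Discussion and Conclusions}

Our main contribution is an approximation algorithm for optimal decision trees
whose output size depends only on the size of the optimal tree and the desired
accuracy. It needs no structure in the splitting rules, and its running time
is exponential in an arbitrarily small power of $K$. Our second contribution
is that, under randomized ETH, the degree of the size bound must grow as that
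power shrinks, even for trees only slightly better than chance.

Several questions remain. The best exponent $c$ lies between
$\Omega(1/\delta)$ and $2^{O(1/\delta)}$, and we have not determined it. The
algorithm improves on enumeration when $K^{1-\delta}$ is large compared with
$\log M$; removing one factor of $\log M$ from the exponent would extend the
improvement to small $K$. The hard instances have superpolynomially many rules
relative to $K$, so Theorem~\ref{thm:lower} does not address the case
$M=\mathrm{poly}(K)$. Finally, our bounds are asymptotic and their constants
are large. Whether reweighting by failed subproblems can guide practical
solvers is a question for experiments.

\begin{thebibliography}{99}
\bibitem{ABFKP} M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and
T. Pitassi. The complexity of properly learning simple concept classes.
\emph{J. Comput. Syst. Sci.} 74, 2008.
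\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof
verification and the hardness of approximation problems. \emph{J. ACM} 45,
1998.
\bibitem{AS} S. Arora and S. Safra. Probabilistic checking of proofs: A new
characterization of NP. \emph{J. ACM} 45, 1998.
\bibitem{BLQT} G. Blanc, J. Lange, M. Qiao and L.-Y. Tan. Properly learning
decision trees in almost polynomial time. \emph{FOCS}, 2021.
\bibitem{Blum} A. Blum. Learning Boolean functions in an infinite attribute
space. \emph{STOC}, 1990.
\bibitem{BG} H. Br\"onnimann and M. Goodrich. Almost optimal set covers in
finite VC-dimension. \emph{Discrete Comput. Geom.} 14, 1995.
\bibitem{CMV} E. Chlamt\'a\v{c}, Y. Makarychev and A. Vakilian. Approximating
red-blue set cover and minimum monotone satisfying assignment.
arXiv:2302.00213, 2023.
\bibitem{Chv} V. Chv\'atal. A greedy heuristic for the set-covering problem.
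\emph{Math. Oper. Res.} 4, 1979.
\bibitem{EH} A. Ehrenfeucht and D. Haussler. Learning decision trees from
random examples. \emph{Inform. Comput.} 82, 1989.
\bibitem{FSSW} Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and
combining predictors that specialize. \emph{STOC}, 1997.
\bibitem{HJLT} T. Hancock, T. Jiang, M. Li and J. Tromp. Lower bounds on
learning decision lists and trees. \emph{Inform. Comput.} 126, 1996.
\bibitem{He} X. He. Optimal hypersurface decision trees. arXiv:2509.12057,
2025.
\bibitem{HL} X. He and M. A. Little. Proper decision trees: An axiomatic
framework for solving optimal decision tree problems with arbitrary splitting
rules. arXiv:2503.01455, 2025.
\bibitem{HR} L. Hyafil and R. Rivest. Constructing optimal binary decision
trees is NP-complete. \emph{Inform. Process. Lett.} 5, 1976.
\bibitem{Kil} J. Kilian. A note on efficient zero-knowledge proofs and
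arguments. \emph{STOC}, 1992.
\bibitem{KW} D. Kleitman and K. Winston. On the number of graphs without
4-cycles. \emph{Discrete Math.} 41, 1982.
\bibitem{KS} A. Klivans and R. Servedio. Toward attribute efficient learning
of decision lists and parities. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{Kob} S. Kobourov, M. L\"offler, F. Montecchiani, M. Pilipczuk,
I. Rutter, R. Seidel, M. Sorge and J. Wulms. The influence of dimensions on
the complexity of computing decision trees. arXiv:2205.07756, 2022.
\bibitem{KSTs} C. Koch, C. Strassle and L.-Y. Tan. Superpolynomial lower
bounds for decision tree learning and testing. \emph{SODA}, 2023.
\bibitem{KSTq} C. Koch, C. Strassle and L.-Y. Tan. Properly learning decision
trees with queries is NP-hard. \emph{FOCS}, 2023.
\bibitem{KSTc} C. Koch, C. Strassle and L.-Y. Tan. Fast decision tree learning
solves hard coding-theoretic problems. arXiv:2409.13096, 2024.
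\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes
abound: A new linear-threshold algorithm. \emph{Mach. Learn.} 2, 1988.
\bibitem{STT} R. Servedio, L.-Y. Tan and J. Thaler. Attribute-efficient
learning and weight-degree tradeoffs for polynomial threshold functions.
\emph{COLT}, 2012.
\bibitem{SB} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine
Learning}. Cambridge University Press, 2014.
\bibitem{Zuc} D. Zuckerman. On unapproximable versions of NP-complete
problems. \emph{SIAM J. Comput.} 25, 1996.
\end{thebibliography}

\end{document}
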